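# WHY DOES PRE-TRAINING WITH PSEUDO-LABELERS GENERALIZE? A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kou, Chen, Cao and Gu (2023) separated semi-supervised from supervised learning for a two-layer convolutional network. Pre-training on pseudo-labels followed by linear probing gives vanishing test loss, while training on the labeled data alone gives constant test loss. We give a short, self-contained proof of both halves. One Hölder inequality controls all the noise in pre-training, and one monotone quantity controls the filters that oppose the signal. For the cubic activation we recover the theorems with their printed parameters and sharper conclusions. For other degrees the printed pre-training time needs a correction, which we supply.

## 1 INTRODUCTION

A pseudo-labeler is an imperfect classifier used to annotate unlabeled data (Lee, 2013). A network trained on its annotations can be much more accurate than the pseudo-labeler itself. Kou et al. (2023) explained this in a model where each input has one signal patch and one larger noise patch, and the learner is a convolutional neural network (CNN) with activation $[z]_+^q$, $q>2$. Their separation consists of three theorems, on pre-training, linear probing and supervised learning.

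Their semi-supervised analysis takes nineteen lemmas and four auxiliary ones. It compares the hitting times of several maxima of inner products, then determines the growth rate of the linear probe. Their supervised theorem is deduced from the harmful overfitting theorem of Cao et al. (2022), which has its own two-stage proof.

In this paper we prove all three theorems from elementary inequalities and textbook probability. Our contributions are the following.

- We reduce pre-training to two lemmas. The first bounds training noise and test noise in a single norm. The second follows the signal margin of each class, including after it saturates. Saturation matters because one class is learned before the other, an interval that the original proof treats informally.
- We analyze the linear probe by comparing its iterates with its first step. No growth rate or convergence analysis is needed.
- We prove the supervised theorem by a telescoping sum, with no division into stages, and identify the test loss as $\log 2+o(1)$.

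The printed pre-training time $\widetilde\Theta(d^{-3/4}/\eta)$ has the right exponent only for $q=3$, and the printed statement is false for $q>3$. Section 4 says exactly what we prove for each $q$.

**Notation.** We write $[z]_+=\max\{z,0\}$, $\ell(z)=\log(1+e^{-z})$ and $\psi(z)=1/(1+e^{-z})$, so that $-\ell'(z)=\psi(-z)$. Limits are taken as $d\to\infty$, and "with high probability" means with probability $1-o(1)$. Tildes hide powers of $\log d$, and $\mathrm{polylog}(d)$ denotes a quantity between two positive powers of $\log d$. All estimates are uniform over iterations, filters and examples.

## 2 RELATED WORK

**Theory of pseudo-labeling.** Oymak & Gulcu (2020) and Frei et al. (2022) analyze self-training of linear classifiers. The model and theorems studied here are due to Kou et al. (2023), and we know of no other proof of them. Zhang & Cao (2024) obtain a similar separation for SimCLR pre-training. Han et al. (2025) and Oh et al. (2025) show, in related patch models, that a CNN trained on imperfect labels generalizes early in training.

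**Feature learning by neural networks.** Like Kou et al. (2023), we follow signal and noise separately and use the near-orthogonality of noise patches. Our count of doubling times is the idea behind the tensor power method lemma of Allen-Zhu & Li (2020). The noise coefficients in Appendix B come from Cao et al. (2022), who also bound them logarithmically. Logarithmic growth under increments of order $e^{-x}$ is a standard device; see Lemma A.18 of Kou et al. (2023) and Meng et al. (2023).

**Diagonal linear networks.** For the parametrization $w_+^q-w_-^q$, gradient flow conserves $w_+^{2-q}+w_-^{2-q}$. This underlies the explicit solution of Woodworth et al. (2020). For $q=2$, Vaškevičius et al. (2019) use the product $w_+w_-$ to control the weight of the wrong sign under gradient descent. We adapt this idea: by convexity, the conserved quantity is nondecreasing under discrete steps and weight decay.

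## 3 PROBLEM SETUP AND PRELIMINARIES

### 3.1 DATA DISTRIBUTION

**Definition 3.1.** Fix $\mathbf v\in\mathbb R^d$. To sample $(\mathbf x,y)\sim\mathcal D$, draw a uniform sign $y$ and an independent $\boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_p^2(\mathbf I-\mathbf v\mathbf v^\top/\|\mathbf v\|_2^2))$. The input $\mathbf x$ consists of the patches $y\mathbf v$ and $\boldsymbol\xi$, in either order.

The learner receives a set $S'$ of $n_l$ labeled examples and $n_u$ unlabeled examples, all independent. The test error of a predictor $f$ is $\mathbb P_{\mathcal D}[yf(\mathbf x)\le0]$, and its test loss is $\mathbb E_{\mathcal D}\,\ell(yf(\mathbf x))$.

### 3.2 SUPERVISED LEARNING MODELS

Let $u_j=1$ for $1\le j\le m$ and $u_j=-1$ for $m<j\le2m$. At iteration $t$ the CNN is

$$f_t(\mathbf x)=\phi_t(y\mathbf v)+\phi_t(\boldsymbol\xi),\qquad \phi_t(\mathbf z)=\sum_{j=1}^{2m}u_j[\langle\mathbf w_j^{(t)},\mathbf z\rangle]_+^q .$$

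The filters are initialized independently from $\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$. Given $n$ examples with training labels $\widehat y_i$, gradient descent on $\frac1n\sum_i\ell(\widehat y_if(\mathbf x_i))+\frac\lambda2\sum_j\|\mathbf w_j\|_2^2$ reads

$$\mathbf w_j^{(t+1)}=(1-\eta\lambda)\mathbf w_j^{(t)}+\frac{q\eta u_j}{n}\sum_{i=1}^n\widehat y_ic_i^{(t)}\Big([\langle\mathbf w_j^{(t)},y_i\mathbf v\rangle]_+^{q-1}y_i\mathbf v+[\langle\mathbf w_j^{(t)},\boldsymbol\xi_i\rangle]_+^{q-1}\boldsymbol\xi_i\Big),\tag{3.1}$$

where $c_i^{(t)}=\psi(-\widehat y_if_t(\mathbf x_i))\in(0,1)$. Supervised learning runs (3.1) on $S'$ with $\widehat y_i=y_i$ and $\lambda=0$.

### 3.3 SEMI-SUPERVISED LEARNING MODELS

There are $K$ pseudo-labelers, chosen independently of the unlabeled sample. For each $k\in[K]$, pre-training runs (3.1) on all $n=n_u+n_l$ examples, with the $k$-th pseudo-labeler supplying the missing labels. This yields a network $f^k$ with patch function $\phi^k$.

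The downstream model is $g_{\mathbf a}=\sum_ka_kf^k$. Starting from $\mathbf a^{(0)}=\mathbf 0$, it is trained by gradient descent with step size $\eta'$ on the average of $\ell(y_ig_{\mathbf a}(\mathbf x_i))$ over $S'$.

## 4 MAIN RESULTS

Fix constants $q>2$, $\epsilon\in(0,1/8)$, $C\in(0,1/2)$ and $K\ge1$, and put

$$\gamma=d^{\epsilon-1/4},\qquad\tau=d^{q/4-3/2}.$$

Here $\gamma$ is the initial scale of $\langle\mathbf w_j,\boldsymbol\xi\rangle$, and $\tau/\eta$ is the time needed to learn the signal. Note that $\gamma^q\le d^{-1/4}$ and $\tau\ge d^{-1}$.

**Condition 4.1.**

(a) $\|\mathbf v\|_2^2=\Theta(d)$, $\sigma_p=\Theta(d^\epsilon)$, $\sigma_0=\Theta(d^{-3/4})$, $m=\mathrm{polylog}(d)$ and $1\le n_l=\widetilde O(1)$.

(b) $n_u=\Omega(d^\beta)$ for a constant $\beta\in(q\epsilon,1/2]$, and $0\le\lambda=o(1/\tau)$. Every pseudo-labeler has accuracy at least $1/2+C$ on each class.

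Kou et al. (2023) assume $n_u=\Omega(d^{4\epsilon})$ and $\lambda=o(d^{3/4})$. For $2<q\le3$ this implies our requirements, with $\beta=4\epsilon$. Their proofs take $K$ constant and take a pseudo-label to be correct with the same probability on both classes (their Theorem A.20 and Lemma A.6). We allow the two probabilities to differ and the mistakes to depend on the input.

**Theorem 4.2** (Semi-supervised Learning: Pre-training). Assume Condition 4.1, let $\eta=O(d^{-1.1})$, and fix $\delta\in(0,\beta-q\epsilon)$. There is a constant $C_1$ such that, with high probability, every pre-training iterate with

$$C_1\tau\le\eta t\le d^\delta\tau\tag{4.1}$$

has test error $\widetilde O(\gamma^q)=o(1)$.

The proof also allows $n_l=0$, and it needs no upper bound on $n_u$.

**Theorem 4.3** (Semi-supervised Learning: Downstream). In the setting of Theorem 4.2, stop each pre-training run anywhere in (4.1). Train the probe for $T'=\Theta(d^{0.1}/\eta')$ iterations with $\eta'=\Theta(1)$. With high probability, $g_{\mathbf a^{(T')}}$ has training error $0$, test error $o(1)$ and test loss $o(1)$.

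In particular, one labeled example suffices. Without pseudo-labels the outcome is different.

**Theorem 4.4** (Supervised Learning). Assume Condition 4.1(a) and let $\eta=O(d^{-1-2\epsilon})$. There is $T=\widetilde\Theta(d^{(1/4-\epsilon)q-3/2}/\eta)$ such that, with high probability:

- Some iterate $t\le T$ has training loss $o(1)$.
- Every iterate $t\le T$ has test loss $\log2+o(1)$.

**Comparison with the printed statements.** Theorem 4.4 contains the original supervised theorem for every $q>2$. For $q=3$, the degree used in the original experiments, $\tau=d^{-3/4}$, so Theorems 4.2 and 4.3 contain the original statements with all their parameters.

The original paper prints the pre-training time $T_0=\widetilde\Theta(d^{-3/4}/\eta)$ for every $q$. This comes from its Lemma C.4, where a denominator $x_0$ should be $x_0^{q-2}$. Its proof defines $T_0$ as a hitting time. Appendix C shows that this hitting time is $\widetilde\Theta(\tau/\eta)$ and that the test error there is $o(1)$.

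- For $q>3$ the statement at the printed time is false (Proposition C.1). Our theorems replace it, under Condition 4.1(b).
- For $2<q<3$ we reach the conclusions under the original hypotheses in fewer iterations than printed. We make no claim about the printed time when it lies beyond (4.1).

## 5 PROOF SKETCH

This section states the two key lemmas. Complete proofs are in the appendices.

**Semi-supervised pre-training.** Since $K$ is constant, it suffices to study one run, in the setting of Theorem 4.2. Let $T=\lfloor d^\delta\tau/\eta\rfloor$. We collect all relevant noise patches in one measure $\nu$ of total mass $n_l+2$, defined by

$$\int h\,d\nu=\frac1n\sum_{i=1}^nh(\boldsymbol\xi_i)+\sum_{i\in S'}h(\boldsymbol\xi_i)+\mathbb E_{\boldsymbol\xi}h(\boldsymbol\xi),$$

where $\boldsymbol\xi$ is a fresh noise patch. The three terms serve pre-training, probing and testing.

**Lemma 5.1** (Noise). With high probability, $\int|\phi_t|\,d\nu=\widetilde O(\gamma^q)$ for all $t\le T$.

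The proof uses only $|\widehat y_ic_i^{(t)}|\le1$, so it needs no information about the labels or the signal. Once it is known, each class has essentially autonomous signal dynamics.

**Lemma 5.2** (Signal). There is a constant $C_1$ such that, with high probability, $C/3\le r\phi_t(r\mathbf v)\le2q\log d$ for both $r\in\{\pm1\}$ and all $t$ in (4.1).

Together with Markov's inequality, these lemmas give Theorem 4.2.

**Downstream task.** Every pre-trained network has a positive margin on every labeled example, so the probe weights increase. It remains to see that their sum tends to infinity, but more slowly than the noise tends to zero.

**Supervised learning.** The labeled sample is fitted before the signal has time to move. With high probability,

$$0<|\langle\mathbf w_j^{(0)},\mathbf v\rangle|\le\Lambda_*:=d^{-1/4}\log d\quad\text{for all }j.\tag{5.1}$$

By (3.1), with $0\le\eta\lambda\le1$, one step increases $|\langle\mathbf w_j,\mathbf v\rangle|$ by at most $q\eta\|\mathbf v\|_2^2|\langle\mathbf w_j,\mathbf v\rangle|^{q-1}$. Induction therefore gives

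$$\max_j|\langle\mathbf w_j^{(t)},\mathbf v\rangle|\le2\Lambda_*\quad\text{whenever }\eta t=o(\tau/\log^{q-2}d).\tag{5.2}$$

## 6 CONCLUSION AND FUTURE WORK

The separation of Kou et al. (2023) follows from a moment bound on the noise, a monotone quantity for the signal, and a telescoping sum for supervised training. Our pre-training analysis stops before the noise is memorized. It would be interesting to find an equally short argument beyond that point, or one that allows noise not orthogonal to the signal.

## A PROOF FOR SEMI-SUPERVISED LEARNING SETTING

Throughout this appendix, $\eta/\tau\le\eta d=O(d^{-0.1})$ and $\eta\lambda=o(\eta/\tau)$.

### A.1 PROOF OF LEMMA 5.1

Choose a constant $s\in(1,2)$ with $\beta/s>q\epsilon+\delta$, and let $b=(q-1)s/(s-1)>q$. Write $\|\cdot\|_\nu$ for the $L^b(\nu)$ norm, and define

$$\Gamma_t(\mathbf z)=\max_j|\langle\mathbf w_j^{(t)},\mathbf z\rangle|,\qquad D(\mathbf z)=\Big(\frac1n\sum_{i=1}^n|\langle\boldsymbol\xi_i,\mathbf z\rangle|^s\Big)^{1/s}.$$

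For $\mathbf z\perp\mathbf v$, (3.1) and Hölder's inequality give

$$\big|\langle\mathbf w_j^{(t+1)}-(1-\eta\lambda)\mathbf w_j^{(t)},\mathbf z\rangle\big|\le\frac{q\eta}n\sum_i|\langle\boldsymbol\xi_i,\mathbf z\rangle|\,\Gamma_t(\boldsymbol\xi_i)^{q-1}\le q\eta D(\mathbf z)\|\Gamma_t\|_\nu^{q-1}.\tag{A.1}$$

Hence $\|\Gamma_{t+1}\|_\nu\le\|\Gamma_t\|_\nu+q\eta\|D\|_\nu\|\Gamma_t\|_\nu^{q-1}$.

To bound $\Gamma_0$ and $D$, let $\mathbf z$ be a training noise patch or a fresh one, and write $\|X\|_b=(\mathbb E|X|^b)^{1/b}$. Gaussian moments give $\|\langle\mathbf w_j^{(0)},\mathbf z\rangle\|_b=O(\gamma)$. They also give $\|\langle\boldsymbol\xi_i,\mathbf z\rangle\|_b=O(\sigma_p^2\sqrt d)$, except when $\mathbf z=\boldsymbol\xi_i$, where the bound is $O(\sigma_p^2d)$. By the triangle inequality in $L^{b/s}$,

$$\|D(\mathbf z)\|_b\le\Big(\frac1n\sum_i\|\langle\boldsymbol\xi_i,\mathbf z\rangle\|_b^s\Big)^{1/s}=O\big(\sigma_p^2(\sqrt d+dn^{-1/s})\big)=O(d^{1+2\epsilon-\beta/s}).$$

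Both $m$ and the mass of $\nu$ are $\widetilde O(1)$. So Markov's inequality shows that, with high probability, $\|D\|_\nu=\widetilde O(d^{1+2\epsilon-\beta/s})$ and $\|\Gamma_0\|_\nu\le R$ for a deterministic $R=\widetilde\Theta(\gamma)$. On this event,

$$q\eta T\|D\|_\nu(2R)^{q-1}=\widetilde O(d^{\delta+q\epsilon-\beta/s})\,R\le R.\tag{A.2}$$

By induction, $\|\Gamma_t\|_\nu\le2R$ for all $t\le T$. The lemma follows from $|\phi_t|\le2m\Gamma_t^q$ and $q<b$. $\square$

### A.2 PROOF OF LEMMA 5.2

For a class $r\in\{\pm1\}$, write $\Lambda_{j,t}=\langle\mathbf w_j^{(t)},r\mathbf v\rangle$ and define

$$J^\pm=\{j:\Lambda_{j,0}>0,\ u_j=\pm r\},\qquad P_t=\sum_{j\in J^+}|\Lambda_{j,t}|^q,\qquad N_t=\sum_{j\in J^-}|\Lambda_{j,t}|^q .$$

Let $I=\{i:y_i=r\}$, and let $\widehat p$ be the fraction of $I$ whose training label is correct. By the law of large numbers, with high probability both classes satisfy

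$$P_0=\Theta(md^{-q/4}),\qquad|I|\ge n/3,\qquad\widehat p\ge1/2+3C/4 .$$

Assume these bounds, (5.1) and the conclusion of Lemma 5.1. The rest of the proof is deterministic.

Let $T^*$ be the first $t\le T$ with $\max_j|\langle\mathbf w_j^{(t)},\mathbf v\rangle|>\log d$, or $T$ if there is none. We work up to time $T^*$ and show at the end that $T^*=T$.

By (3.1), each step multiplies $\langle\mathbf w_j,\mathbf v\rangle$ by $1-\eta\lambda+\widetilde O(\eta d)=1+o(1)$. Thus no sign changes, $r\phi_t(r\mathbf v)=P_t-N_t$, and $P_{t+1}=(1+o(1))P_t$. Next,

$$y_i\widehat y_ic_i^{(t)}=\mathbb 1[\widehat y_i=y_i]-\psi(y_if_t(\mathbf x_i)),$$

and $\psi$ is $\frac14$-Lipschitz. Averaging over $I$ and using Lemma 5.1, we obtain from (3.1), for $j\in J^\pm$,

$$\Lambda_{j,t+1}=\Lambda_{j,t}\big(1-\eta\lambda\pm\alpha_t\Lambda_{j,t}^{q-2}\big),\qquad\alpha_t=\frac{q\eta\|\mathbf v\|_2^2|I|}{n}\Big(\widehat p-\psi(P_t-N_t)+\widetilde O(\gamma^q)\Big).\tag{A.3}$$

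**$P_t$ becomes large and stays large.** Suppose $P_0\le P_t\le C$. Then $\psi(P_t-N_t)\le1/2+C/4$, so $\alpha_t$ is positive and of order $\eta d$. Bernoulli's inequality and the power mean inequality, with $|J^+|\le m$, give

$$P_{t+1}\ge P_t\Big(1-q\eta\lambda+q\alpha_t(P_t/m)^{1-2/q}\Big)\ge P_t\Big(1+\frac{c\eta}\tau(P_t/P_0)^{1-2/q}\Big)$$

for a constant $c>0$. So $P_t$ increases until the first time $T_1$ at which it exceeds $C$. Before then it spends at most $1+2^{-k(1-2/q)}\tau/(c\eta)$ steps in $[2^kP_0,2^{k+1}P_0)$. Summing over the $O(\log d)$ relevant values of $k$ gives $\min\{T_1,T^*\}\le C_1\tau/\eta$.

From $T_1$ on, $P_t\ge C/2$. Indeed, a step from above $C$ loses at most an $o(1)$ fraction, and a step from $[C/2,C]$ is upward.

**$N_t$ stays small.** Apply $(1+x)^{2-q}\ge1-(q-2)x$ to (A.3). For $j\in J^\pm$ this gives

$$\Lambda_{j,t+1}^{2-q}\ge\Lambda_{j,t}^{2-q}\mp(q-2)\alpha_t .$$

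Consequently, for $j\in J^+$ and $j'\in J^-$, the sum $\Lambda_{j,t}^{2-q}+\Lambda_{j',t}^{2-q}$ is nondecreasing, whatever the sign of $\alpha_t$. Initially it is at least $2\Lambda_*^{2-q}$, so $\min\{\Lambda_{j,t},\Lambda_{j',t}\}\le\Lambda_*$. Since this holds for every pair,

$$\min\{P_t,N_t\}\le m\Lambda_*^q=o(1).$$

From $T_1$ on, the minimum must be $N_t$. Before $T_1$ we have $\alpha_t>0$, so $N_t\le N_0$. Thus $N_t\le m\Lambda_*^q$ throughout.

**$P_t$ stays logarithmic.** If $P_t\ge q\log d$, then $\widehat p-\psi(P_t-N_t)\le e^{N_t-P_t}\le2d^{-q}$, so (A.3) gives $P_{t+1}\le P_t(1+\widetilde O(\eta d\gamma^q))$. Now $T\eta d\gamma^q\le d^{\delta+q\epsilon-1/2}$, and this exponent is negative. An excursion above $q\log d$ therefore starts at $(1+o(1))q\log d$ and gains at most a factor $1+o(1)$. Hence $P_t\le2q\log d$.

Every filter belongs to $J^+\cup J^-$ for one of the two classes. So all $|\langle\mathbf w_j^{(T^*)},\mathbf v\rangle|$ are at most $(2q\log d)^{1/q}<\log d$, which forces $T^*=T$. It follows that $T_1\le C_1\tau/\eta$, and $C/3\le P_t-N_t\le2q\log d$ throughout (4.1). $\square$

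### A.3 PROOF OF THEOREM 4.2

By Lemma 5.2, $yf_t(\mathbf x)\ge C/3-|\phi_t(\boldsymbol\xi)|$. By Markov's inequality and Lemma 5.1, the test error is at most $(3/C)\,\mathbb E_{\boldsymbol\xi}|\phi_t(\boldsymbol\xi)|=\widetilde O(\gamma^q)$. $\square$

### A.4 DOWNSTREAM TASK

*Proof of Theorem 4.3.* For $i\in S'$ let $\mathbf F_i=(y_if^k(\mathbf x_i))_{k\in[K]}$, and let $\overline{\mathbf F}$ be the mean of these vectors. By Lemmas 5.1 and 5.2, all their coordinates lie in $[C/4,3q\log d]$. The update is

$$\mathbf a^{(t+1)}=\mathbf a^{(t)}+\frac{\eta'}{n_l}\sum_{i\in S'}\psi(-\langle\mathbf a^{(t)},\mathbf F_i\rangle)\,\mathbf F_i .$$

So every coordinate of $\mathbf a^{(t)}$ is strictly increasing from $0$, and the training error is $0$. The probe errs on a test point only if some $f^k$ does, so its test error is $o(1)$.

Let $A=\|\mathbf a^{(T')}\|_1$. Since $\psi\le1$, we have $A=\widetilde O(d^{0.1})$. For a lower bound, note that $\mathbf a^{(1)}=\eta'\overline{\mathbf F}/2$, so for $t\le T'$,

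$$\langle\mathbf a^{(t)},\overline{\mathbf F}\rangle=\frac2{\eta'}\langle\mathbf a^{(t)},\mathbf a^{(1)}\rangle\le\frac{2A^2}{\eta'} .$$

Sum the updates, using $\psi(-z)\ge e^{-z}/2$ for $z\ge0$ and Jensen's inequality. This gives $A\ge(C/8)\,\eta'T'e^{-2A^2/\eta'}$, which forces $A\to\infty$. Since $\ell$ is decreasing and $1$-Lipschitz, the test loss is at most

$$\ell(CA/3)+\sum_ka_k^{(T')}\,\mathbb E_{\boldsymbol\xi}|\phi^k(\boldsymbol\xi)|\le e^{-CA/3}+\widetilde O(d^{0.1-1/4})=o(1).\qquad\square$$

## B PROOF OF SUPERVISED LEARNING SETTING

*Proof of Theorem 4.4.* Here $n=n_l$ and $\lambda=0$. Put

$$\kappa=\frac{\eta d^{1+2\epsilon}}n=O(1),\qquad T=\Big\lceil\frac{n\gamma^{2-q}\log d}{\kappa}\Big\rceil=\widetilde\Theta\big(d^{-q\epsilon}\tau/\eta\big).$$

This $T$ has the stated order. By (5.2), $|\phi_t(\pm\mathbf v)|=\widetilde O(d^{-q/4})$ for all $t\le T$.

Write $h_{ji}^{(t)}=\langle\mathbf w_j^{(t)},\boldsymbol\xi_i\rangle$. By Gaussian tail bounds, with high probability, for all $j$ and all $i\ne i'$,

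$$\|\boldsymbol\xi_i\|_2^2=\Theta(d^{1+2\epsilon}),\quad|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle|=\widetilde O(d^{1/2+2\epsilon}),\quad|h_{ji}^{(0)}|=\widetilde O(\gamma),\quad\|\mathbf w_j^{(0)}\|_2=O(d^{-1/4}).$$

Given the bound on $\|\boldsymbol\xi_i\|_2$, each filter independently has $h_{ji}^{(0)}\ge\gamma$ with probability $\Omega(1)$. So, except with probability $ne^{-\Omega(m)}=o(1)$, every $i$ has such a filter $j(i)$ with $u_{j(i)}=y_i$.

By (3.1), the component of $\mathbf w_j^{(t)}-\mathbf w_j^{(0)}$ orthogonal to $\mathbf v$ is $u_j\sum_iy_i\rho_{ji}^{(t)}\boldsymbol\xi_i/\|\boldsymbol\xi_i\|_2^2$, where $\rho_{ji}^{(0)}=0$ and

$$\rho_{ji}^{(t+1)}-\rho_{ji}^{(t)}=\frac{q\eta\|\boldsymbol\xi_i\|_2^2}{n}\,c_i^{(t)}[h_{ji}^{(t)}]_+^{q-1}=\Theta(\kappa)\,c_i^{(t)}[h_{ji}^{(t)}]_+^{q-1}\ge0.\tag{B.1}$$

**The coefficients stay logarithmic.** We show by induction that all $\rho_{ji}^{(t)}\le\log^2d$ for $t\le T$. While this holds,

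$$h_{ji}^{(t)}=h_{ji}^{(0)}+u_jy_i\rho_{ji}^{(t)}+\widetilde O(d^{-1/2}).\tag{B.2}$$

Dropping indices, we have two cases.

- If $u_j=-y_i$, then $h\le\widetilde O(\gamma)-\rho$. Hence $c[h]_+^{q-1}\le[1-\rho]_+\le e^{-\rho}$, and these filters together contribute $o(1)$ to $f_t(\mathbf x_i)$.
- If $u_j=y_i$, it follows that $y_if_t(\mathbf x_i)\ge[h]_+^q-o(1)$, so $c\le2e^{-[h]_+^q}$. Since $h\ge\rho-1$, we get $c[h]_+^{q-1}=O(e^{-h})=O(e^{-\rho})$.

In both cases one step increases $\rho$ by $O(\kappa e^{-\rho})=O(1)$, and therefore increases $e^\rho$ by $O(\kappa)$. Thus $\rho_{ji}^{(t+1)}\le\log(1+O(\kappa T))=O(\log d)$, which closes the induction.

**Training loss.** Fix $i$, take $j=j(i)$, and set $z_t=h_{ji}^{(0)}+\rho_{ji}^{(t)}\ge\gamma$. By (B.2), $h_{ji}^{(t)}=(1+o(1))z_t$, so (B.1) gives

$$z_{t+1}-z_t=\Theta(\kappa)\,c_i^{(t)}z_t^{q-1}.$$

The bound $c\le2e^{-h^q}$ shows that $c_i^{(t)}z_t^{q-2}=O(1)$, so $z_{t+1}=O(z_t)$. Therefore

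$$\kappa\sum_{t<T}c_i^{(t)}=O\Big(\sum_{t<T}\frac{z_{t+1}-z_t}{z_{t+1}^{q-1}}\Big)=O\Big(\int_\gamma^\infty z^{1-q}\,dz\Big)=O(\gamma^{2-q}).$$

Sum over $i$ and divide by $\kappa T$. Some $t<T$ then satisfies $\sum_ic_i^{(t)}=O(1/\log d)$. Since $\ell(y_if_t(\mathbf x_i))=-\log(1-c_i^{(t)})$, its training loss is $o(1)$.

**Test loss.** For $t\le T$ and a fresh $\boldsymbol\xi$, the variable $\langle\mathbf w_j^{(t)},\boldsymbol\xi\rangle$ is a centered Gaussian with standard deviation at most

$$\sigma_p\Big(\|\mathbf w_j^{(0)}\|_2+\sum_i\rho_{ji}^{(t)}/\|\boldsymbol\xi_i\|_2\Big)=\widetilde O(\gamma).$$

Hence $\mathbb E_{\mathcal D}|f_t(\mathbf x)|=\widetilde O(\gamma^q)$. As $\ell$ is $1$-Lipschitz, the test loss is $\ell(0)+o(1)=\log2+o(1)$. $\square$

## C THE PRE-TRAINING TIME FOR GENERAL $q$

This appendix supports the comparison in Section 4. The proofs above do not use it.

**The original stopping rule.** Kou et al. (2023) stop at the first time $T_0$ by which $\max_{j\in J^+}\Lambda_{j,t}$ has reached a threshold of order $1/m$ for both classes. In the setting of Theorem 4.2, (5.2) gives $T_0=\widetilde\Omega(\tau/\eta)$. Also $P_t>C$ forces this maximum above $(C/m)^{1/q}$, which exceeds the threshold, so $T_0\le C_1\tau/\eta$.

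By Appendix A.2, $P_t$ increases until it exceeds $C$ and then stays at least $C/2$. So both classes have $P_{T_0}=\Omega(m^{-q})$, while $N_{T_0}\le m\Lambda_*^q$. Lemma 5.1 and Markov's inequality then give test error $\widetilde O(\gamma^q)$ at $T_0$.

**Proposition C.1.** In the setting of Theorem 4.2, let $q>3$ and $\lambda=0$. For any deterministic $t=\widetilde O(d^{-3/4}/\eta)$, the expected test error of $f_t$ tends to $1/2$.

The choice $\epsilon<\min\{1/8,1/(2q)\}$ and $n_u=\lceil\sqrt d\rceil$ meets both our hypotheses and the original ones. So the printed pre-training theorem fails for every $q>3$.

*Proof.* Since $q>3$, the ratio $\eta t/\tau$ is polynomially small. By (5.2), $\phi_t(\pm\mathbf v)=o(\gamma^q)$ with high probability. Summing (A.1) and using (A.2) shows that $\max_j|\langle\mathbf w_j^{(t)}-\mathbf w_j^{(0)},\cdot\rangle|$ has $L^b(\nu)$ norm at most $d^{-\Omega(1)}\gamma$. The mean value theorem and Hölder's inequality then give $\mathbb E_{\boldsymbol\xi}|\phi_t(\boldsymbol\xi)-\phi_0(\boldsymbol\xi)|=o(\gamma^q)$.

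Given $\boldsymbol\xi$, the ratio $\phi_0(\boldsymbol\xi)/(\sigma_0\|\boldsymbol\xi\|_2)^q$ is a sum of $m$ independent copies of $[G]_+^q-[G']_+^q$, where $G$ and $G'$ are independent standard Gaussians. Since $\sigma_0\|\boldsymbol\xi\|_2=\Theta(\gamma)$ with high probability, the central limit theorem gives $|\phi_0(\boldsymbol\xi)|>\gamma^q$ with high probability. Thus $f_t(\mathbf x)$ has the sign of $\phi_0(\boldsymbol\xi)$ with high probability, and that sign is independent of $y$. $\square$
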